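\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\LF}{\Lambda_{\mathrm F}}
\newcommand{\LP}{\Lambda_{\mathrm P}}

\begin{document}

\title{Multicast Service Chain Control on Symmetric Networks: Constant-Factor Capacity with Polynomial Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A computing network that runs a multicast service chain must decide where packets are processed, routed, and duplicated. The throughput-optimal distributed policy of Cai, Llorca, Tulino, and Molisch does so with one queue per subset of the destinations. We show that when links have equal capacity and cost in both directions, a constant factor in bandwidth removes this exponential complexity. First, every rate vector allowed by their generalized flow conservation law can be delivered with $2e\approx5.44$ times the bandwidth and no additional computing, duplicating packets only at destinations. Second, for a single session whose functions are random black boxes available at every computing node, no scheme, including network coding and coded computing, exceeds the throughput of this form of delivery by more than a factor $3e\approx8.15$. Third, for divisible traffic with i.i.d.\ arrivals, a fully distributed policy attains both guarantees up to a factor $1-\epsilon$. It uses polynomially many queues, and its expected backlog is at all times polynomial in the system parameters and $1/\epsilon$. Neither constant depends on the topology, the number of destinations, the chain length, or the flow scaling factors.
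\end{abstract}

\section{Introduction}

Services such as immersive video and multi-agent coordination pass a data stream through a chain of functions and deliver the result to many users. The functions may shrink or expand the stream. Duplicating a packet early repeats computation, while duplicating it late can force a large output across the network. The best choice may differ from one part of the network to another.

Two basic problems arise for a chain with $D$ destinations:
\begin{itemize}
\item how much throughput a distributed policy can guarantee with complexity polynomial in $D$;
\item how far processing, routing, and duplication are from the best that any scheme can do.
\end{itemize}

For the first problem, backpressure \cite{TE} and its extension to service chains \cite{Feng} are optimal for unicast. For multicast, the source routing policy of \cite{Zhang} is throughput-optimal, but solves a directed Steiner tree problem on a layered graph. Cai \emph{et al.}\ \cite{Cai} gave a fully distributed optimal policy, which uses $2^D$ queues and examines about $3^D$ duplication choices per stage. They left the design of an efficient approximation open. The sequel \cite{Cai2} proves that separate unicasts achieve a $1/D$ fraction of capacity. It also proposes a polynomial variant, for which we know of no constant-factor guarantee.

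An approximate tree algorithm yields the corresponding fraction of capacity \cite{Zheng}, but the directed Steiner tree algorithm of \cite{CCC} loses $O(D^{\epsilon})$. In general directed networks, polylogarithmic approximation is ruled out under a complexity hypothesis \cite{Belgi}. For undirected networks, Kuo \emph{et al.}\ \cite{Kuo} obtain a constant factor for a static embedding problem in which all stages of the stream have the same size. With flow scaling, the layered graph is directed and its layers have different weights, even if the network is symmetric. We know of no earlier constant-factor result for this case, centralized or distributed.

For the second problem, in the absence of processing, coding gains at most a factor $2$ for one multicast session in an undirected network \cite{LLL}. Cut-set bounds for network function computation \cite{AFKZ} treat computation as free. They therefore do not capture the choice between sending a result and recomputing it.

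In this work, we answer both questions up to absolute constants on \emph{symmetric} networks, such as the backbone studied in \cite{Cai}. Our contributions are as follows:
\begin{itemize}
\item We show that the flow conservation law of \cite{Cai} determines the capacity region within a factor $2e$ in bandwidth, with no loss in computing. This holds for any number of sessions and any restrictions on function placement (Theorem~\ref{thm:flow}).
\item For one session of random black-box functions, each available at every computing node, we bound the gain of arbitrary coding by $3e$ (Theorem~\ref{thm:code}).
\item For divisible traffic with i.i.d.\ arrivals, we design a fully distributed policy of polynomial complexity that approaches both guarantees (Theorem~\ref{thm:policy}).
\end{itemize}

\section{System Model}

\subsection{Cloud Network}

The network is a connected graph $(\cV,\mathcal E)$ with $n$ nodes, and time is slotted. Link $(i,j)$ has capacity $C_{ij}>0$ and unit cost $p_{ij}\ge0$. Node $i$ has processing capacity $C_i\ge0$ and unit cost $p_i\ge0$. It is a \emph{computing node} if $C_i>0$.

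Throughout, the network is \emph{symmetric}: every link $(i,j)$ has a reverse link, with $C_{ji}=C_{ij}$ and $p_{ji}=p_{ij}$. We write $C(S)$ for the total capacity of the links entering $S\subseteq\cV$.

\subsection{Service Chain}

A \emph{session} has a source $o$, a set $\cD$ of $D$ destinations, and a chain of $M-1$ functions. These may differ between sessions, and we omit the session index. Function $m$ converts stage $m$ to stage $m+1$, and is hosted by a nonempty set of computing nodes.

We measure traffic in units of input. One such unit has size $s_m>0$ at stage $m$ and needs $w_m>0$ units of processing at function $m$. In terms of the scaling factors $\xi^{(m)}$ and workloads $r^{(m)}$ of \cite{Cai}, we have $s_1=1$, $s_{m+1}=\xi^{(m)}s_m$, and $w_m=r^{(m)}s_m$. We set $s_0=0$.

The session receives $a(t)$ units in slot $t$, with mean $\lambda$. The arrival vectors are i.i.d.\ over time, with finite second moments. As usual in the fluid model, data is divisible, and headers and control messages are not charged.

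\subsection{Data Management}

The \emph{layered graph} \cite{Zhang} of a session has a vertex $(i,m)$ for each node $i$ and stage $1\le m\le M$. It has a transmission arc $(i,m)\to(j,m)$ for each link and stage, and a processing arc $(i,m)\to(i,m+1)$ whenever $i$ hosts function $m$. We add a root $\rho$ of stage $0$ and a free arc $\rho\to(o,1)$.

An arc vector $x\ge0$, with values $x_{ij}^m$ on transmission arcs and $x_i^m$ on processing arcs, has \emph{loads}
\begin{equation}
X_{ij}(x)=\sum_m s_mx_{ij}^m,\qquad X_i(x)=\sum_m w_mx_i^m,
\end{equation}
and \emph{cost} $\sum p_{ij}X_{ij}(x)+\sum p_iX_i(x)$.

\section{Policy Space}

\subsection{General Policy Space}

A \emph{tree flow} of rate $\lambda$ is $\lambda$ times a convex combination of incidence vectors of arborescences that are rooted at $\rho$ and reach all of $\cD\times\{M\}$. For $\alpha>0$, let $\Lambda(\alpha)$ be the set of rate vectors $\bl$ admitting one tree flow per session with
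\begin{equation}\label{eq:cap}
\sum_{\text{sessions}}X_{ij}\le\alpha C_{ij},\qquad\sum_{\text{sessions}}X_i\le C_i.
\end{equation}
Then $\Lambda=\Lambda(1)$ is the capacity region of processing, routing, and duplication \cite[Sec.~III]{Zhang}. For $\bl\in\Lambda$, let $h^\star(\bl)$ be the least total cost of such tree flows with $\alpha=1$.

A \emph{covering flow} of rate $\lambda$ is an arc vector that, for each $k\in\cD$, dominates a flow of value $\lambda$ from $\rho$ to $(k,M)$. This is the generalized flow conservation law of \cite{Cai} for one session: the flow to $k$ consists of the packets whose duplication status contains $k$. Define $\LF(\alpha)$ by \eqref{eq:cap} with covering flows.

Clearly $\Lambda\subseteq\LF(1)$, and $\LF(1)$ is described by a linear program of polynomial size. However, the law is not sufficient for delivery, because it lets different packets share capacity when they serve different destinations. On directed networks it can overestimate capacity by a factor $n^{\Omega(1)}$, even without processing \cite{AC,LL}.

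\subsection{Tunnel Policy Space}

We now allow duplication only at destinations, which may also relay intermediate stages.

The \emph{anchors} are $\rho$ and the vertices $(k,m)$ with $k\in\cD$. A \emph{tunnel} is an ordered pair $(u,v)$ of distinct anchors in which the stage of $u$ is at most that of $v$. A \emph{route} for it is a path from $u$ to $v$ in the layered graph. We sometimes specify a walk, which can be shortened to a path without increasing any load.

\begin{definition}[Plan]
For $0\le a<b\le M$, an \emph{$(a,b)$-forest} gives every anchor of stage $b$ one incoming tunnel, from an anchor of stage $a$ or $b$, without forming a cycle. A \emph{plan} consists of stages $0=m_0<\dots<m_L=M$ and one $(m_{j-1},m_j)$-forest for each $j$.
\end{definition}

A plan is thus an arborescence of at most $MD$ tunnels, rooted at $\rho$. Once its tunnels are routed, it defines the vector that counts how often each arc is used. A \emph{plan flow} of rate $\lambda$ is $\lambda$ times a convex combination of these finitely many vectors. Define $\LP(\alpha)$ by \eqref{eq:cap} with plan flows. The routes of a plan contain an arborescence reaching $\cD\times\{M\}$, so $\LP(\alpha)\subseteq\Lambda(\alpha)$.

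Each selected stage is delivered to \emph{all} destinations. This replaces a Steiner problem by spanning problems.

\begin{lemma}\label{lem:plan}
Given nonnegative tunnel prices, a plan of least total price can be found in $O(M^2D^3)$ operations.
\end{lemma}

\begin{IEEEproof}
Fix $a<b$ and merge the anchors of stage $a$ into one root, keeping the cheapest of any parallel tunnels. A cheapest $(a,b)$-forest is a minimum spanning arborescence on $D+1$ vertices, found in $O(D^3)$ operations \cite{Ed67}. With these values as arc lengths, a cheapest plan is a shortest path from $0$ to $M$.
\end{IEEEproof}

\section{Queueing System}\label{sec:queue}

Fix $\epsilon\in(0,1)$. Let $\Gamma\ge2$ be a known upper bound on the following quantities: $n$, $M$, the number of sessions, all capacities and unit costs, all $s_m$ and $w_m$, the reciprocals of $s_m$, $w_m$ and of the nonzero capacities, and $\E\,a(t)^2$. In particular, $\lambda\le\Gamma$.

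Time is divided into frames of $T$ slots. We use virtual queues, or \emph{counters}, which are reset to zero when a frame begins. Each session has two kinds:
\begin{itemize}
\item an \emph{order counter} $Z_i^{uv}$ at each node $i$, for each tunnel $(u,v)$;
\item a \emph{flow counter} $Q_y^v$ at node $i$, for each anchor $v\ne\rho$ (the \emph{target}) and each vertex $y=(i,m)$ of stage at most that of $v$. The counter $Q_v^v$ is held at zero.
\end{itemize}
The \emph{entrance} $\bar u$ of tunnel $(u,v)$ is $u$, or $(o,1)$ if $u=\rho$.

In each slot, the following decisions are allowed.
\begin{enumerate}
\item Each source selects a plan and adds $a(t)$ to $Z_o^{uv}$ for every tunnel in it.
\item For each tunnel, up to $\Gamma$ units are moved from $Z_i^{uv}$ to $Z_j^{uv}$ on each link $(i,j)$. At the node $i$ of the entrance, up to $\Gamma$ units are moved from $Z_i^{uv}$ to $Q_{\bar u}^v$.
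\item Units are moved from $Q_y^v$ to $Q_{y'}^v$ along arcs $y\to y'$. Their total loads must be at most $1-\epsilon$ times the capacities. We denote their cost by $\hat h(t)$.
\end{enumerate}
A move may exceed the content of its counter. Every counter $q$ other than $Q_v^v$ evolves as
\begin{equation}\label{eq:dyn}
q(t+1)=[q(t)+\mathrm{in}_q(t)-\mathrm{out}_q(t)]^+ .
\end{equation}
Let $\bQ(t)$ be the vector of all counters after $t$ slots of a frame.

Over one frame, let $A^{uv}$ be the total arrivals whose plan contains $(u,v)$. Let $f^v(\omega)$ be the total moved on arc $\omega$ with target $v$. For $y\ne v$, define the \emph{excess}
\begin{equation}
E_y^v=\Big[\sum_{u:\bar u=y}A^{uv}+\sum_{\omega\text{ into }y}f^v(\omega)-\sum_{\omega\text{ out of }y}f^v(\omega)\Big]^+ .
\end{equation}
By \eqref{eq:dyn}, the total net input of a counter is at most its final value. Add this inequality over $Q_y^v$ and all $Z_i^{uv}$ with $\bar u=y$. The moves of type 2 cancel, so $E_y^v$ is at most the sum of these final values. Different pairs $(y,v)$ involve different counters. Hence
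\begin{equation}\label{eq:excess}
\sum_{\text{sessions}}\ \sum_{v}\sum_{y\ne v}E_y^v\le\|\bQ(T)\|_1 .
\end{equation}

\section{Capacity Region}

In this section, we compare plan flows first with the flow conservation law and then with arbitrary coding.

\subsection{Selection of Stages}\label{sec:stages}

Both comparisons select the stages of a plan using randomly shifted geometric thresholds, a device used for multi-rate multicast in \cite{CNS}. Draw $\theta$ uniformly from $[0,1)$. For $l\in\mathbb Z$, put
\[
\tau_l=e^{l+\theta},\qquad b_l=\max\{m\in\{0,\dots,M\}:s_m\le\tau_l\}.
\]
The sequence $b_l$ is nondecreasing and goes from $0$ to $M$. Call $l$ \emph{active} if $b_{l-1}<b_l$, and call $(a,b)=(b_{l-1},b_l)$ its \emph{segment}. One forest for each segment forms a plan. By the definition of $b_l$,
\begin{equation}\label{eq:seg}
s_a,s_b\le\tau_l,\qquad s_m>\tau_{l-1}\ \text{ for all }m>a .
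\end{equation}
The sizes need not be monotone, so stages inside a segment can be much larger than $\tau_l$.

For every $s>0$,
\begin{equation}\label{eq:e}
\E_\theta\sum_{l\in\mathbb Z}\tau_l\,\I\{\tau_{l-1}<s\}=\int_{-\infty}^{1+\ln s}e^u\,du=es .
\end{equation}
For $s=0$ the expectation is also $es$.

\subsection{The Flow Conservation Law}

\begin{theorem}\label{thm:flow}
For every covering flow $x$, there is a plan flow $z$ of the same rate such that
\begin{equation}\label{eq:round}
z_i^m\le x_i^m,\qquad X_{ij}(z)\le e\,[X_{ij}(x)+X_{ji}(x)]
\end{equation}
for all processing arcs and all links. Consequently, on a symmetric network with any set of sessions,
\[
\LP(1)\subseteq\Lambda\subseteq\LF(1)\subseteq\LP(2e).
\]
\end{theorem}

We use two classical results on directed multigraphs. They are combined in a similar way, without processing, in \cite{BFJ,LLL}. A graph is \emph{Eulerian} if in-degree equals out-degree at every vertex.

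\emph{Splitting off} \cite{Frank,Jackson}: in a loopless Eulerian graph, for every arc $(v,w)$ there is an arc $(u,v)$ such that replacing the two by $(u,w)$ preserves the maximum number of arc-disjoint paths between every ordered pair of vertices other than $v$.

\emph{Arborescence packing} \cite{Ed73}: if there are $N$ arc-disjoint paths from $r$ to each other vertex, there are $N$ arc-disjoint spanning arborescences rooted at $r$.

Processing cannot be reversed, so we cannot make the layered graph Eulerian by adding reverse arcs. The next lemma instead sets aside a maximum flow to do all the processing of a segment. It then shows that the remaining links suffice to distribute the results.

\begin{lemma}\label{lem:segment}
Let $x$ be an integral covering flow of integer rate $N$, viewed as a multigraph, and let $0\le a<b\le M$. There are $N$ routed $(a,b)$-forests whose combined operations can be charged to the arcs of $x$ as follows.
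\begin{enumerate}
\item Each processing arc of a function $m\in[a,b)$ is charged at most one execution of that function at that node.
\item Each transmission arc $(i,m)\to(j,m)$ with $m>a$ is charged at most one transmission on $(i,j)$ and at most one on $(j,i)$. Each is at stage $a$, $b$, or $\min(m,b)$.
\end{enumerate}
No other processing or transmission arc is charged.
\end{lemma}

\begin{IEEEproof}
Merge all vertices of stage at most $a$ into one vertex $r$, and delete loops. Take a maximum family of arc-disjoint paths from $r$ to $\cD\times\{M\}$, and call their arcs \emph{used}. By Menger's theorem, there is a set $R\supseteq\cD\times\{M\}$ with $r\notin R$ that is entered by exactly as many arcs as there are paths. Thus every arc entering $R$ is used, and no path leaves $R$. For a path $\gamma$, let $i_\gamma\in\cV$ be the node of its first vertex after $r$, and let $k_\gamma\in\cD$ be its last node.

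Build a graph $H$ on $\cV\cup\{r\}$ as follows.
\begin{itemize}
\item For each transmission arc $(i,m)\to(j,m)$ with $m>a$, add a \emph{backward} arc $j\to i$. If the arc is unused, also add a \emph{forward} arc $i\to j$.
\item For each path $\gamma$, add the arcs $i_\gamma\to r$ and $r\to k_\gamma$.
\end{itemize}
Start from the graph with all forward and backward arcs, which is Eulerian. Then $H$ is obtained by replacing, for each $\gamma$, one walk from $i_\gamma$ to $k_\gamma$ by another. So $H$ is Eulerian.

\emph{Connectivity.} Let $S\subseteq\cV$ contain a destination, and put $U=\{(i,m)\in R:i\in S\}$. Since $x$ is covering, at least $N$ of its arcs enter $U$. We map them injectively to arcs of $H$ entering $S$.

An unused arc entering $U$ has its tail in $R\setminus U$. It is therefore a transmission arc from outside $S$, and we map it to its forward arc.

A used arc entering $U$ begins a maximal stretch of some path $\gamma$ inside $U$. If $\gamma$ ends in this stretch, map the arc to $r\to k_\gamma$. Otherwise $\gamma$ leaves $U$ while staying in $R$, so it takes a transmission arc out of $S$. Map to the corresponding backward arc. Distinct stretches have distinct images.

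Hence $H$ has $N$ arc-disjoint paths from $r$ to each destination.

\emph{Packing.} Split off all arcs at the nodes of $\cV\setminus\cD$, discarding loops. This gives a graph on $\cD\cup\{r\}$ whose arcs represent arc-disjoint walks of $H$ with interior in $\cV\setminus\cD$. It has $N$ arc-disjoint spanning arborescences rooted at $r$.

The arcs leaving $r$ end at destinations, so they are never split, and no loop at $r$ is created. Consequently, each arc $i_\gamma\to r$ is the last arc of a surviving walk $W_\gamma$ that starts at some destination $j_\gamma$. These walks enter $r$, so the arborescences do not use them.

\emph{Routing.} Convert each arborescence into an $(a,b)$-forest. An arc $j\to k$ between destinations becomes the tunnel $((j,b),(k,b))$, routed along its walk at stage $b$.

An arc $r\to k_\gamma$ becomes the tunnel $((j_\gamma,a),(k_\gamma,b))$. Its route follows $W_\gamma$ at stage $a$ as far as $i_\gamma$. It then follows $\gamma$, with every stage $m$ replaced by $\min(m,b)$, omitting the functions from $b$ onward. If $a=0$, the tunnel starts at $\rho$ and $W_\gamma$ is omitted.

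Each arc of $H$ and each path $\gamma$ is used at most once in total, which gives the stated charges.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:flow}]
Plan flows of unit rate form a compact set. By rational approximation from above and scaling, we may assume that $x$ is integral and has integer rate $N$. Draw $\theta$ and apply Lemma~\ref{lem:segment} to every segment. Taking the $j$-th forest of each segment, for $j=1,\dots,N$, gives $N$ routed plans. Let $z$ be the expectation of the sum of their arc vectors. Each function lies in one segment, so $z_i^m\le x_i^m$.

Consider one transmission arc of $x$ at stage $m$. Let $l^*$ be the largest index with $\tau_{l^*-1}<s_m$, so that $s_m\le\tau_{l^*}$. The arc is charged only by active indices with $b_{l-1}<m$, and these satisfy $l\le l^*$ by \eqref{eq:seg}.

The largest such index has $b_{l-1}<m\le b_l$. It charges a size of at most $\max(\tau_l,s_m)\le\tau_{l^*}$ in each direction. Every other such index has $b_l<m$ and $l<l^*$, and charges at most $\tau_l$. The total in each direction is thus at most $\sum_{l\le l^*}\tau_l$, whose mean is $es_m$ by \eqref{eq:e}. Summing over the arcs on $(i,j)$ and $(j,i)$ proves \eqref{eq:round}. The inclusion $\LF(1)\subseteq\LP(2e)$ follows from $C_{ij}=C_{ji}$.
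\end{IEEEproof}

\begin{remark}
Price each tunnel by its cheapest route. Lemma~\ref{lem:plan} and \eqref{eq:round} then give a deterministic polynomial-time $2e$-approximation for the minimum-cost service chain Steiner tree under symmetric link costs. Also, \eqref{eq:round} needs only the existence of reverse links. If opposite capacities differ by a factor at most $\chi$, the bandwidth factor becomes $e(1+\chi)$.
\end{remark}

\subsection{Arbitrary Coding}

The flow conservation law does not account for schemes that mix packets of different stages or apply functions to coded data. To bound these schemes, we must specify what a node can learn about a function without paying to run it. We model the functions as black boxes.

\begin{definition}[Coded Protocol]
Consider one session and positive integers $\kappa,K,T$. A stage $m$ packet has $\lceil s_m\kappa\rceil$ bits. The functions $F_1,\dots,F_{M-1}$ are independent, uniformly random maps between consecutive stages. The source holds independent uniform inputs $Y_1^1,\dots,Y_K^1$, and $Y_g^{m+1}=F_m(Y_g^m)$.

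A node can access $F_m$ only by calling it, on an argument of its choice, with workload $w_m$. The total workload at node $i$ is at most $C_iT$, and all other computation is free. In each of $T$ slots, link $(i,j)$ carries $\lfloor C_{ij}\kappa\rfloor$ bits, which may depend on everything that $i$ has seen. The protocol \emph{succeeds} if every destination outputs $(Y_1^M,\dots,Y_K^M)$.

A rate $\lambda>0$ is \emph{achievable with coding} if some sequence of protocols has $\kappa\to\infty$, $\log T=o(\kappa)$, $K/T\to\lambda$, and success probability at least $1/2$.
\end{definition}

The condition on $T$ prevents nodes from tabulating the functions.

\begin{theorem}\label{thm:code}
Consider one session on a symmetric network in which every computing node hosts every function. If $\lambda$ is achievable with coding, then $\lambda\in\LP(3e)$. In particular, $\lambda/(3e)\in\LP(1)$.
\end{theorem}

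A \emph{placement} is a sequence $P=(P_0,\dots,P_M)$ in which $P_0=\{o\}$, $P_M=\cD$, and the other $P_m$ are nonempty sets of computing nodes. Its \emph{import} into $S\subseteq\cV$ is
\begin{equation}\label{eq:import}
J_P(S)=\sum_{m=1}^Ms_m\,\I\{S\cap P_m\ne\emptyset,\ S\cap P_{m-1}=\emptyset\}.
\end{equation}
This is the total size of the stages that $S$ uses but does not produce. The next lemma adapts the prediction argument that extracts a pebbling from a random oracle computation \cite{DNW,DKW}.

\begin{lemma}\label{lem:cut}
If $\lambda$ is achievable with coding, there is a random placement $P$ such that, for all $S$ and $i$,
\begin{equation}\label{eq:cut}
\lambda\,\E J_P(S)\le C(S),\quad\lambda\sum_{m=1}^{M-1}w_m\Pr(i\in P_m)\le C_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By fixing any random coins, assume that the protocols are deterministic. Call a run \emph{collision-free} if, for each $m$, the values $Y_g^m$ are distinct. Call it \emph{good} if it also succeeds.

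We may sample collision-free runs in another way. Draw all $Y_g^m$ independently and uniformly, and draw independent random maps $G_m$. If there is no collision, let $F_m$ agree with $G_m$ except that $F_m(Y_g^m)=Y_g^{m+1}$. Every collision-free choice of inputs and functions has the same probability as before. Collisions have probability at most $K^2\sum_{m\ge1}2^{-s_m\kappa}=o(1)$.

For $1\le m<M$, let $P_m^g$ be the set of nodes that call $F_m(Y_g^m)$. Put $P_0^g=\{o\}$ and $P_M^g=\cD$. Fix $S$, and order the calls of its nodes by slot, then by node, then by local order. There are at most $\nu=O(T)$ calls. The \emph{description} of a run consists of:
\begin{itemize}
\item the set $I$ of pairs $(g,m)$, $m\ge1$, for which $S$ meets $P_m^g$ but not $P_{m-1}^g$;
\item all bits sent into $S$;
\item for each $(g,m)\in I$ with $m<M$, the position of the first call to $F_m(Y_g^m)$ in $S$.
\end{itemize}
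There are at most $(\nu+2)^{KM}2^{\kappa TC(S)}$ descriptions.

Among good runs, the description, the maps $G_m$, and the values $Y_g^m$ outside $I$ determine the values in $I$. To see this, simulate the nodes of $S$. If $o\in S$, no pair $(g,1)$ is in $I$, so the inputs are known.

At a call $F_m(y)$, we can decide for each $g$ whether $y=Y_g^m$. If $(g,m)\notin I$, we compare with the known value. If $(g,m)\in I$, equality fails before the recorded position. The call at that position reveals $Y_g^m$, and afterwards we compare.

If $y=Y_g^m$, then $S$ meets $P_m^g$. Hence $(g,m+1)\notin I$, and the answer $Y_g^{m+1}$ is known. If there is no such $g$, the answer is $G_m(y)$. Finally, if $(g,M)\in I$, a destination in $S$ outputs $Y_g^M$. So the simulation recovers all values in $I$.

It follows that the good runs with a given description have probability at most $2^{-\kappa\sum_{(g,m)\in I}s_m}$. Put
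\[
\eta=[KM\log_2(\nu+2)+n+2]/\kappa=o(T).
\]
By a union bound over sets and descriptions, the probability of a good run that violates
\begin{equation}\label{eq:run}
\sum_{g}J_{P^g}(S)\le TC(S)+\eta\quad\text{for all }S\subseteq\cV
\end{equation}
is at most $1/4$. Here \eqref{eq:import} is applied even if some $P_m^g$ is empty. For large $\kappa$, some good run therefore satisfies \eqref{eq:run}.

In this run, taking $S=\cV$ shows that only $o(T)$ indices $g$ have an empty $P_m^g$. Discard them. As there are no collisions, distinct indices require distinct calls, so $\sum_g\sum_{m=1}^{M-1}w_m\I\{i\in P_m^g\}\le C_iT$. Any limit point of the empirical distributions of the remaining $P^g$ satisfies \eqref{eq:cut}.
\end{IEEEproof}

To turn \eqref{eq:cut} into a plan, we need one weighted family of cuts that pays for all stages and all placements at once. We use the moats of primal-dual network design \cite{GW}, grown around the destinations, together with balls around the source.

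\begin{IEEEproof}[Proof of Theorem~\ref{thm:code}]
Fix prices $\beta_{ij}>0$ and $\pi_i\ge0$ per unit of link and processing load. Put $\Psi=\sum_{(i,j)\in\mathcal E}\beta_{ij}C_{ij}$ and $\pi(U)=\sum_{i\in U}\pi_i$. We will find a routed plan with
\begin{equation}\label{eq:goal}
\lambda\cdot\text{price}\le3e\Psi+\sum_i\pi_iC_i .
\end{equation}
By continuity, this extends to all nonnegative prices. The separating hyperplane theorem then gives $\lambda\in\LP(3e)$.

\emph{1) The cuts.} Give the edge $\{i,j\}$ length $\beta_{ij}+\beta_{ji}$, and let $d$ be the shortest-path metric. Thus $d(i,j)$ is the price of sending one unit along a shortest path and back.

For $t>0$, join two destinations if their distance is less than $2t$. Each component $A$ defines a \emph{moat} $\{i:d(i,A)<t\}$. Let $\cS_t$ be this family of disjoint sets, and let $O_t=\{i:d(o,i)\ge t\}$. We claim that
\begin{equation}\label{eq:pack}
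\int_0^\infty\sum_{S\in\cS_t}C(S)\,dt\le\Psi,\qquad\int_0^\infty C(O_t)\,dt\le\Psi .
\end{equation}

Consider an edge $\{i,j\}$ with $d_i=d(i,\cD)\le d_j=d(j,\cD)$. It crosses the boundary of no moat for $t\le d_i$, and of one moat for $d_i<t\le d_j$. It crosses at most two boundaries for $d_j<t\le[d_i+d_j+d(i,j)]/2$. For larger $t$, both ends lie in the same moat. The integral of the number of crossings is therefore at most $d(i,j)\le\beta_{ij}+\beta_{ji}$.

The edge crosses the boundary of $O_t$ during an interval of length $|d(o,i)-d(o,j)|\le\beta_{ij}+\beta_{ji}$. Multiplying by $C_{ij}=C_{ji}$ and summing over edges proves \eqref{eq:pack}.

\emph{2) Connecting the destinations to a set.} For nonempty $U\subseteq\cV$, let
\[
\mu(U)=\int_0^\infty|\{S\in\cS_t:S\cap U=\emptyset\}|\,dt .
\]
Form the complete graph on $\cD\cup\{*\}$ with weights $d(k,k')$ and $d(k,U)$. The weight of its minimum spanning tree is the integral over $y>0$ of the number of components avoiding $*$ in the subgraph of edges lighter than $y$. At $y=2t$, each such component defines a moat of $\cS_t$ that misses $U$. So the tree weighs at most $2\mu(U)$.

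Replace each edge $\{k,*\}$ by an edge from $k$ to a nearest node of $U$, regarded as a separate root vertex. We obtain trees with distinct roots in $U$ that together span $\cD$. Walking around a tree with root $i$ gives a tour $i,k_1,\dots,k_q,i$ through its destinations. The tour traverses each tree edge once in each direction. Hence sending one unit around all the tours has price at most $2\mu(U)$.

\emph{3) The forests.} Draw $P$ from Lemma~\ref{lem:cut}, and draw $\theta$ independently. Consider an active index $l$ with segment $(a,b)$.

If $a\ge1$, choose $m\in[a,b)$ minimizing $\pi(P_m)$, and apply step 2 to $U=P_m$. In each tour, route a tunnel from $(k_q,a)$ to $(k_1,b)$ through the root, executing all functions of the segment at the root. This is allowed because every computing node hosts every function. Continue with the tunnels from $(k_j,b)$ to $(k_{j+1},b)$. By the choice of $m$, the processing price is at most $\sum_{m'=a}^{b-1}w_{m'}\pi(P_{m'})$.

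If $a=0$, take $m=0$ and $U=P_0=\{o\}$. Route the first tunnel from $\rho$ to $(o,b)$ as in step 4 below, and on to $(k_1,b)$. Then follow the single tour as before, stopping at $k_q$.

In both cases, \eqref{eq:seg} bounds the link price on the tours by $2\tau_l\mu(P_m)$. A moat $S$ that misses $P_m$ still meets $P_M$. Hence $J_P(S)\ge s_{m'}$ for some $m'>m\ge a$, and so $J_P(S)>\tau_{l-1}$. The link price of the tours of all segments is therefore at most
\[
2\int_0^\infty\sum_{S\in\cS_t}\sum_l\tau_l\,\I\{\tau_{l-1}<J_P(S)\}\,dt .
\]
By \eqref{eq:e}, \eqref{eq:cut}, and \eqref{eq:pack}, its mean is at most $2e\Psi/\lambda$.

\emph{4) The first segment.} Let $l_0$ be the first active index, with segment $(0,b)$. Put $c_{l_0-1}=b$, and for $l\ge l_0$ put
\[
c_l=\min\{m\ge1:s_m\le\tau_l\}.
\]
This sequence is nonincreasing and eventually equals $1$. For $l\ge l_0$, stages $c_l$ and $c_{l-1}$ have size at most $\tau_l$. Every stage $1\le m'<c_{l-1}$ has size greater than $\tau_{l-1}$; for $l=l_0$ this follows from \eqref{eq:seg}.

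Starting from $(o,1)$, consider in decreasing order the indices $l\ge l_0$ with $c_l<c_{l-1}$. For each, choose $m\in[c_l,c_{l-1})$ minimizing $\pi(P_m)$. Go from $o$ to a nearest node of $P_m$, execute functions $c_l,\dots,c_{l-1}-1$ there, and return along the reverse path. These trips end at $(o,b)$. Their total processing price is at most $\sum_{m'=1}^{b-1}w_{m'}\pi(P_{m'})$.

Trip $l$ has link price at most $\tau_ld(o,P_m)$. For $0<t\le d(o,P_m)$, the set $O_t$ contains $P_m$ but not $o$. It therefore imports some stage $1\le m'\le m$, and $J_P(O_t)>\tau_{l-1}$. The link price of all trips is thus at most
\[
\int_0^\infty\sum_l\tau_l\,\I\{\tau_{l-1}<J_P(O_t)\}\,dt ,
\]
whose mean is at most $e\Psi/\lambda$.

Finally, the total processing price is at most $\sum_{m=1}^{M-1}w_m\pi(P_m)$. By \eqref{eq:cut}, its mean is at most $\sum_i\pi_iC_i/\lambda$. So \eqref{eq:goal} holds on average, and hence for some routed plan.
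\end{IEEEproof}

\begin{remark}
The restriction to one session cannot be dropped. Coding across many multicast sessions has unbounded gain in undirected networks, even without processing \cite{BH}. Passing between undirected and symmetric capacities changes rates by at most a factor $2$.
\end{remark}

\section{Control Policy Design}

We now realize plan flows without knowledge of the arrival rates or of the global topology. In each frame, the counters are controlled by the Lyapunov drift-plus-penalty (LDP) method \cite{Neely}. In the next frame, the data follows the resulting flows. Routing real packets by the flows of a virtual backpressure system is an idea used in \cite{Shadow}.

\subsection{The LDP Approach}

For a parameter $V>0$, the decisions of Section~\ref{sec:queue} are chosen to minimize
\begin{equation}\label{eq:ldp}
\sum_q q(t)[\mathrm{in}_q(t)-\mathrm{out}_q(t)]+V\hat h(t).
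\end{equation}
This separates into three local rules, with ties broken in a fixed order.

1) Each source selects a cheapest plan under the prices $Z_o^{uv}(t)$, using Lemma~\ref{lem:plan}. It tags the arrivals of the slot with this plan.

2) Each move of type 2 has size $\Gamma$ if the sending counter exceeds the receiving counter, and size zero otherwise.

3) Each link $(i,j)$ and each computing node $i$ finds the session, target, and stage that maximize, respectively,
\[
\frac{Q_{(i,m)}^v-Q_{(j,m)}^v}{s_m}-Vp_{ij},\qquad
\frac{Q_{(i,m)}^v-Q_{(i,m+1)}^v}{w_m}-Vp_i,
\]
over the arcs available to it. If the maximum is positive, it moves $(1-\epsilon)C_{ij}/s_m$, respectively $(1-\epsilon)C_i/w_m$, units on that arc.

\subsection{Control Policy}

The real data is handled using two more parameters, $\Delta$ and $\delta$. Put $W=\lceil(1-\epsilon/2)T\rceil$.

\emph{1) Duplication.} The arrivals of each slot wait until the next frame and are cut into $W$ equal slices. If a tunnel is preceded by $j$ tunnels on its path from $\rho$ in the plan, slice $k$ enters it in slot $k+j\Delta$ of that frame. Data that reaches the target of its tunnel waits there and is copied into the child tunnels at their scheduled time. It is also delivered if the target has stage $M$.

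\emph{2) Processing and routing.} In every slot, data at vertex $y$ with target $v\ne y$ is forwarded over the arcs leaving $y$, up to $f^v(\omega)/W$ units on arc $\omega$. Here $f^v$ is the virtual flow of the preceding frame. Data that does not fit is \emph{diverted}. So is data that has made $\Delta$ moves in a tunnel without reaching its target.

\emph{3) Diverted data.} At the end of the frame, diverted data joins a buffer indexed by its session and current vertex. Each buffer releases $\delta$ units per slot, or its whole content if less. Released data is copied once for each destination $k$ such that $(k,M)$ lies at or below its target in its plan. Each copy follows a fixed minimum-hop path to $(k,M)$, one arc per slot. These paths are computed during the first frame by distance-vector exchange.

Along the plan's path from $\rho$ to $(k,M)$, each portion of the input either completes every tunnel or is diverted once. Thus exactly one copy is directed to each destination.

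\subsection{Performance Analysis}

\begin{theorem}\label{thm:policy}
The parameters $T,V,\Delta,1/\delta$ can be chosen as functions of $\Gamma$ and $\epsilon$, bounded by polynomials in $\Gamma/\epsilon$, so that the following holds. Suppose that $\bl$ admits plan flows of total cost $h$ whose loads are at most $1-\epsilon$ times the capacities. Then, starting from an empty network, the policy respects all capacities, and:
\begin{enumerate}
\item in every slot, the expected amount of data in the network is at most a fixed polynomial in $\Gamma/\epsilon$;
\item the long-run average expected cost is at most $(1+\epsilon)h+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Counters.} There are at most $2\Gamma^6$ counters, and the moves and the second moments of arrivals are polynomially bounded. Hence $\frac12\E\sum_q(\mathrm{in}_q-\mathrm{out}_q)^2\le B$ for a fixed polynomial $B$ in $\Gamma$.

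Compare the policy with the following decisions. Each source draws a plan from the distribution defining its plan flow, independently of the arrivals and counters. The mean input of each tunnel, which is at most $\lambda\le\Gamma$, is moved through its order counters along a fixed simple path and into the flow counter at its entrance. Each arc moves, for each target, the mean flow of the routes with that target.

These decisions are allowed and have cost $h$. They give zero mean net input to every counter that is not held at zero. Since the policy minimizes \eqref{eq:ldp}, squaring \eqref{eq:dyn} gives
\[
\tfrac12\E\big[\|\bQ(t+1)\|_2^2-\|\bQ(t)\|_2^2\big]+V\E\hat h(t)\le B+Vh .
\]
Sum over a frame, and use $h\le\Gamma^4$ and the Cauchy--Schwarz inequality:
\begin{align}
\E\|\bQ(T)\|_1^2&\le4\Gamma^6T(B+V\Gamma^4),\label{eq:Q}\\
\textstyle\sum_t\E\hat h(t)&\le T(h+B/V).\label{eq:h}
\end{align}

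\emph{Parameters.} Set $V=4B/\epsilon$, $\delta=\epsilon/(2\Gamma^7)$, and $\Delta=\lceil4\Gamma^4/\delta\rceil$. Let $T$ be the least integer with
\[
T\ge\frac{256\,\Gamma^6(B+V\Gamma^4)}{\delta^2},\qquad T\ge\frac{2(\Gamma^2\Delta+1)}{\epsilon}.
\]
A plan has at most $\Gamma^2$ tunnels, and $W+\Gamma^2\Delta\le T$. So all tunnel traffic finishes within its frame.

\emph{Capacities.} In each slot, tunnel traffic uses at most a fraction $(1-\epsilon)T/W\le1-\epsilon/2$ of each capacity. There are at most $\Gamma^3$ buffers, each with at most $\Gamma$ fixed paths. Each path uses a given resource at most $\Gamma$ times, with size or workload at most $\Gamma$. Released data therefore adds load at most $\delta\Gamma^6=\epsilon/(2\Gamma)$, which fits in the remaining capacity.

\emph{Diversion.} At most $A^{uv}/W$ units enter tunnel $(u,v)$ in one slot, and at most $f^v(\omega)/W$ units with target $v$ arrive over arc $\omega$. So at most $E_y^v/W$ such units fail to fit at $y$ in a slot. By \eqref{eq:excess}, their total over a frame is at most $2\|\bQ(T)\|_1$.

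The capacities allow at most $\Gamma^4$ units to make a move in one slot. Hence at most $T\Gamma^4/\Delta$ units per frame are diverted after $\Delta$ moves. The total diverted in a frame is thus at most
\[
\Xi=2\|\bQ(T)\|_1+\delta T/4 .
\]
By \eqref{eq:Q} and the choice of $T$, we have $(\E\,\Xi^2)^{1/2}\le\delta T/2$. Since the counters are reset, the variables $\Xi$ of different frames are i.i.d.

\emph{Backlog.} Observe a buffer just before each deposit. Its content is dominated by the recursion $R\leftarrow[R+\Xi-\delta T]^+$, started at zero. For i.i.d.\ increments of mean $-c<0$ and variance $\sigma^2$, this recursion has expectation at most $\sigma^2/(2c)$ at every step \cite{Kingman}. Here $c\ge\delta T/2\ge\sigma$, so the bound is at most $\delta T/4$. The next deposit adds at most $\delta T/2$ in expectation.

Released data spends at most $\Gamma^2$ slots in transit. All other data consists of at most $\Gamma^2+1$ copies of the arrivals of the current and preceding frames. This proves the first claim.

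\emph{Cost.} Tunnel traffic costs at most $T/W\le1+\epsilon$ times the virtual cost of the preceding frame. By \eqref{eq:h}, its mean cost per slot is at most $(1+\epsilon)h+\epsilon/2$. A diverted unit costs at most $\Gamma^5$ to deliver. This adds at most $\Gamma^5\delta/2\le\epsilon/2$ per slot on average.
\end{IEEEproof}

\begin{corollary}
On a symmetric network, the backlog bound of Theorem~\ref{thm:policy} holds in both of the following cases.
\begin{enumerate}
\item The rates are $\bl=(1-\epsilon)\bl'/(2e)$ with $\bl'\in\LF(1)$. If $\bl'\in\Lambda$, the average cost is at most $h^\star(\bl')+\epsilon$.
\item There is one session, every computing node hosts every function, and $\lambda=(1-\epsilon)\lambda'/(3e)$ for a rate $\lambda'$ achievable with coding.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Scale the plan flows given by Theorems~\ref{thm:flow} and~\ref{thm:code}. For the cost bound, apply \eqref{eq:round} to optimal tree flows for $\bl'$. Since $p_{ij}=p_{ji}$, the scaled plan flows cost $h\le(1-\epsilon)h^\star(\bl')$.
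\end{IEEEproof}

\subsection{Complexity Issue}

\subsubsection{Communication Overhead}
Each node keeps $O(M^2D^2)$ counters per session and shares them only with its neighbors. A plan takes $O(MD\log(2MD))$ bits to describe. It names no relay and no processing location, since these are chosen hop by hop.

\subsubsection{Computational Complexity}
The LDP rules take $O(M^2D^2)$ operations per interface, session, and slot, and $O(M^2D^3)$ at the source. In \cite{Cai}, each interface examines $\Theta(M3^D)$ choices per session. The frame length and backlog bound are polynomial in the numerical values collected in $\Gamma$, rather than in their logarithms. The degree of this polynomial is large, and we have not tried to reduce it.

\section{Conclusions}

On symmetric networks, multicast service chains can be controlled in a fully distributed way, with polynomial complexity, at a constant loss in throughput. It suffices to duplicate packets only at destinations and to deliver each selected stage to all of them. This is within a factor $2e$ of the flow conservation law. For one session of black-box functions hosted by every computing node, it is within a factor $3e$ of every coded protocol. We do not know the best constants, and the delay of the policy on practical networks remains to be evaluated.

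\begin{thebibliography}{99}
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.
\bibitem{Feng} H.~Feng, J.~Llorca, A.~M. Tulino, and A.~F. Molisch, ``Optimal dynamic cloud network control,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018.
\bibitem{Zhang} J.~Zhang, A.~Sinha, J.~Llorca, A.~Tulino, and E.~Modiano, ``Optimal control of distributed computing networks with mixed-cast traffic flows,'' arXiv:1805.10527, 2018.
\bibitem{Cai} Y.~Cai, J.~Llorca, A.~M. Tulino, and A.~F. Molisch, ``Optimal multicast service chain control: Packet processing, routing, and duplication,'' in \emph{Proc. IEEE ICC}, 2021; arXiv:2205.15557.
\bibitem{Cai2} Y.~Cai, J.~Llorca, A.~M. Tulino, and A.~F. Molisch, ``Decentralized control of distributed cloud networks with generalized network flows,'' arXiv:2204.09030, 2022.
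\bibitem{Zheng} X.~Zheng, C.~Cho, and Y.~Xia, ``Algorithms and stability analysis for content distribution over multiple multicast trees,'' arXiv:1306.0334, 2013.
\bibitem{CCC} M.~Charikar \emph{et al.}, ``Approximation algorithms for directed Steiner problems,'' \emph{J. Algorithms}, vol.~33, 1999.
\bibitem{Belgi} A.~Belgi, ``Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree,'' arXiv:2612.31515, 2026.
\bibitem{Kuo} J.-J. Kuo, S.-H. Shen, M.-H. Yang, D.-N. Yang, M.-J. Tsai, and W.-T. Chen, ``Service overlay forest embedding for software-defined cloud networks,'' arXiv:1703.09025, 2017.
\bibitem{LLL} Z.~Li, B.~Li, and L.~C. Lau, ``A constant bound on throughput improvement of multicast network coding in undirected networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{AFKZ} R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
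\bibitem{AC} A.~Agarwal and M.~Charikar, ``On the advantage of network coding for improving network throughput,'' in \emph{Proc. IEEE ITW}, 2004.
\bibitem{LL} S.~Li and B.~Laekhanukit, ``Polynomial integrality gap of flow LP for directed Steiner tree,'' in \emph{Proc. SODA}, 2022.
\bibitem{Ed67} J.~Edmonds, ``Optimum branchings,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, 1967.
\bibitem{CNS} M.~Charikar, J.~Naor, and B.~Schieber, ``Resource optimization in QoS multicast routing of real-time multimedia,'' \emph{IEEE/ACM Trans. Netw.}, vol.~12, 2004.
\bibitem{BFJ} J.~Bang-Jensen, A.~Frank, and B.~Jackson, ``Preserving and increasing local edge-connectivity in mixed graphs,'' \emph{SIAM J. Discrete Math.}, vol.~8, 1995.
\bibitem{Frank} A.~Frank, ``On connectivity properties of Eulerian digraphs,'' \emph{Ann. Discrete Math.}, vol.~41, 1989.
\bibitem{Jackson} B.~Jackson, ``Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs,'' \emph{J. Graph Theory}, vol.~12, 1988.
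\bibitem{Ed73} J.~Edmonds, ``Edge-disjoint branchings,'' in \emph{Combinatorial Algorithms}, R.~Rustin, Ed., 1973, pp.~91--96.
\bibitem{DNW} C.~Dwork, M.~Naor, and H.~Wee, ``Pebbling and proofs of work,'' in \emph{Proc. CRYPTO}, 2005.
\bibitem{DKW} S.~Dziembowski, T.~Kazana, and D.~Wichs, ``One-time computable self-erasing functions,'' in \emph{Proc. TCC}, 2011.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson, ``A general approximation technique for constrained forest problems,'' \emph{SIAM J. Comput.}, vol.~24, 1995.
\bibitem{BH} M.~Braverman and Z.~He, ``Undirected multicast network coding gaps via locally decodable codes,'' arXiv:2510.18737, 2025.
\bibitem{Neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{Shadow} E.~Athanasopoulou, L.~X. Bui, T.~Ji, R.~Srikant, and A.~Stolyar, ``Back-pressure-based packet-by-packet adaptive routing in communication networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, 2013.
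\bibitem{Kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.
\end{thebibliography}

\end{document}
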